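# How Large Can the Trivial Lifting Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trivial lifting strengthens an intersection cut using the integrality of the non-basic variables, and the largest coefficient it can produce is the covering radius of the underlying lattice-free set. For maximal lattice-free polygons, this number is known to be 1 for quadrilaterals and at most 2 for triangles. We show that the number of facets controls it in every dimension. Over maximal lattice-free polytopes in $\mathbb{R}^m$ with at least $t$ facets and a full-dimensional integer hull, where $m+1\le t\le \frac34 2^m$, its supremum is the largest integer $k$ such that $(k+1)2^{m-k}\ge t$. For larger $t$ the supremum is less than 2, and it equals 1 only for $t=2^m$. In between we give bounds, and the exact value when $m=3$. The assumption on the integer hull is automatic for $t>2^{m-1}$; for smaller $t$, the coefficients are unbounded without it. The proof yields a sharp refinement of the Doignon–Bell–Scarf bound: a full-dimensional empty lattice polytope whose covering radius is at least a positive integer $k$ has at most $(k+1)2^{m-k}$ vertices.

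**Keywords** lifting · cutting planes · covering radius

**Mathematics Subject Classification** 90C11 · 52C07 · 52B20

## 1 Introduction

Multi-row cuts for mixed-integer programs are usually derived from a model of the form

$$x=f+\sum_{r\in R} r s_r+\sum_{w\in W} w y_w,\qquad x\in\mathbb{Z}^m,\quad s\in\mathbb{R}_+^R,\quad y\in\mathbb{Z}_+^W, \tag{1}$$

where $f\notin\mathbb{Z}^m$ and the finite sets $R,W\subseteq\mathbb{R}^m$ are read from $m$ rows of a simplex tableau. One chooses a closed convex set $B$ whose interior contains $f$ but no lattice point. If $\psi$ is the gauge function of $B-f$, then

$$\sum_{r\in R}\psi(r)s_r+\sum_{w\in W}\pi(w)y_w\ge 1,\qquad\text{where}\quad \pi(w)=\inf_{z\in\mathbb{Z}^m}\psi(w+z), \tag{2}$$

is valid for (1) (see Balas [3], Gomory and Johnson [15], and Balas and Jeroslow [4]). The function $\pi$ is the *trivial lifting* of $\psi$. The best cuts come from lattice-free sets that are maximal under inclusion. These are polytopes, or cylinders over lower-dimensional ones [21, 7], so we consider only polytopes.

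We have $\pi(w)\le\gamma$ exactly when $w\in\gamma(B-f)+\mathbb{Z}^m$. Hence, wherever $f$ lies in the interior of $B$,

$$\max_{w\in\mathbb{R}^m}\pi(w)=\mu(B):=\min\{\gamma\ge 0:\gamma B+\mathbb{Z}^m=\mathbb{R}^m\}. \tag{3}$$

The number $\mu(B)$ is the *covering radius* of $B$, the last of the covering minima of Kannan and Lovász [17]. Any coefficient $\pi(w)>1$ in (2) can be lowered to 1, so a large $\mu(B)$ means that the trivial lifting is far from best possible. This is not confined to rare rays. If $w^*$ attains the maximum, then $\pi(w)+\pi(w^*-w)\ge\mu(B)$, so at least half of the rays in $[0,1)^m$ receive a coefficient of $\mu(B)/2$ or more (compare [16]).

Fukasawa, Poirrier and Xavier [14] met this quantity when analyzing their algorithm for evaluating $\pi$ in the plane. From the classification of maximal lattice-free polygons, they deduced that $\mu(B)=1$ for quadrilaterals and $\mu(B)\le2$ for triangles [14, Lemma 16]. We ask what becomes of this statement in higher dimensions, where no such classification is available. Does a large number of facets force the trivial lifting to be small?

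We know of two bounds that hold in every dimension. When the trivial lifting is the unique minimal lifting, it never exceeds 1. That situation has been studied by Dey and Wolsey [12], Basu et al. [6], Averkov and Basu [2], and Basu and Sankaranarayanan [8]. When the *integer hull* $B_I=\operatorname{conv}(B\cap\mathbb{Z}^m)$ is full-dimensional, we have $\mu(B)\le m$, because this holds for all full-dimensional lattice polytopes (see Codenotti, Santos and Schymura [11]). Improvements of the latter bound have been sought for polytopes with interior lattice points [11, 18], which $B_I$ does not have.

Facet and vertex counts have a separate literature. By the theorem of Doignon [13], Bell [9] and Scarf [22], $B$ has at most $2^m$ facets. Arun and Dillon [1] bound the number of vertices of lattice-free lattice polytopes under conditions on their faces, and Codenotti, Freyer and Krivokuća [10] show that inclusion-minimal covering bodies have at least $2m$ facets. We are not aware of a bound, beyond the plane, that makes $\mu(B)$ decrease with the number of facets.

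In this paper we give such a bound. For $m\ge2$ and $m+1\le t\le 2^m$, let $M(m,t)$ be the supremum of (3) over all maximal lattice-free polytopes in $\mathbb{R}^m$ that have at least $t$ facets and a full-dimensional integer hull. We prove that

$$M(m,t)=\max\{k\in\{1,\dots,m\}:(k+1)2^{m-k}\ge t\}\qquad\text{if } t\le\tfrac34 2^m. \tag{4}$$

We also prove that $M(m,2^m)=1$, and that $\frac{m}{m-1}\le M(m,t)<2$ for the remaining values of $t$. The condition on the integer hull holds automatically if $t>2^{m-1}$, and dropping it makes the supremum infinite if $t\le 2^{m-1}$. For three rows we obtain every value:

| $t$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $M(3,t)$ | 3 | 2 | 2 | 3/2 | 1 |

For $m\ge4$ and $\frac34 2^m<t<2^m$ we do not find the exact value, but we characterize when it tends to 2 as $m$ grows.

Two of our tools are borrowed. Using residues modulo 2 as binary digits is standard for self-affine tiles (see Bandt [5]), and Guruswami, Micciancio and Regev [16] used the same idea to approximate covering radii. Lemma 4, on generating sets of $\mathbb{F}_2^m$, is also known (see Zémor [24] and Lev [20]). We include proofs of both.

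## 2 Main algorithm

In this section we describe the rounding procedure behind all our upper bounds. We write $x\equiv y$ if $x-y\in\mathbb{Z}^m$, and we say that a set $S$ *covers* if $S+\mathbb{Z}^m=\mathbb{R}^m$. Dilations are taken about the origin. The covering radius is unchanged by translations and unimodular transformations, and it cannot increase when the set is enlarged.

A *parity class* is a coset of $2\mathbb{Z}^m$ in $\mathbb{Z}^m$, viewed as an element of $\mathbb{F}_2^m$. Let $A(K)$ be the set of parity classes that a set $K$ meets. The lattice points of a hyperplane lie in a translate of a lattice of rank at most $m-1$, so a hyperplane meets at most $2^{m-1}$ classes.

The basic step is the following:

$$\text{if } r\equiv 2y \text{ and } p \text{ lies in the parity class of } 2y-r,\quad\text{then}\quad \tfrac12(r+p)\equiv y. \tag{5}$$

This holds because $r+p-2y\in2\mathbb{Z}^m$. The first proposition applies (5) when every class is available. The second supplies missing classes by taking sums.

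**Proposition 1.** *If $K\subseteq\mathbb{R}^m$ is compact and convex and $A(K)=\mathbb{F}_2^m$, then $K$ covers.*

*Proof.* Let $D=\sup_y\operatorname{dist}(y+\mathbb{Z}^m,K)$, which is finite. Given $y$, choose $r\equiv2y$ within distance $D$ of $K$, and choose $p\in K$ as in (5). By convexity, $\frac12(r+p)$ is within distance $D/2$ of $K$. Hence $D\le D/2$, so $D=0$. Since $K$ is compact, it meets every set $y+\mathbb{Z}^m$. □

**Proposition 2.** *Let $P\subseteq\mathbb{R}^m$ be a polytope. If every element of $\mathbb{F}_2^m$ is a sum of $k$ elements of $A(P)$, with repetitions allowed, then $\mu(P)\le k$. In particular, $\mu(P)\le2$ whenever $|A(P)|>2^{m-1}$.*

*Proof.* A sum of $k$ points of $P$ lies in $kP$, so Proposition 1 applies to $kP$. If $|A(P)|>2^{m-1}$, then $A(P)$ meets $A(P)+c$ for every $c\in\mathbb{F}_2^m$, and we may take $k=2$. □

Algorithm 3 makes this argument constructive. It takes a table $T$ that stores, for each class $c$, a lattice point $T[c]\in kB$ of that class. The table depends on neither $f$ nor $w$.

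**Algorithm 3** Halving

```
1: function Halving(f, w, k, T, n)
2:     y ← w + k f
3:     r ← 2^n y − ⌊2^n y − k f⌋
4:     for i = n, n−1, …, 1 do
5:         c ← parity class of 2^i y − r
6:         r ← (r + T[c]) / 2
7:     return r − k f
```

By (5), iteration $i$ turns $r\equiv2^iy$ into $r\equiv2^{i-1}y$, so the output $w'$ satisfies $w'\equiv w$. Initially $r-kf\in[0,1)^m$, and each iteration averages this vector with one of gauge at most $k$. Therefore

$$\pi(w)\le\psi(w')\le k+2^{-n}\max_{x\in[0,1]^m}\psi(x).$$

## 3 Upper bounds

We now bound the covering radius in terms of the number of parity classes. Subsection 3.1 treats arbitrary *lattice polytopes*, that is, polytopes with integral vertices. Subsection 3.2 connects parity classes with the facets of a maximal lattice-free set.

### 3.1 Lattice polytopes in general

The first lemma handles covering radii greater than 2.

**Lemma 4** ([24, 20])**.** *Let $A\subseteq\mathbb{F}_2^m$ contain $0$ and span $\mathbb{F}_2^m$, and let $k\ge3$. If some element of $\mathbb{F}_2^m$ is not a sum of $k-1$ elements of $A$, then $k\le m$ and $|A|\le(k+1)2^{m-k}$.*

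*Proof.* Since $0\in A$, a shortest representation of that element has at least $k$ terms. Let $a_1,\dots,a_k$ be $k$ of them. Every subsum of a shortest representation is itself a shortest representation. In particular no nonempty subsum vanishes, so the $a_i$ form a basis of a $k$-dimensional subspace $H$.

Suppose that $a,a'\in A$ lie in the same coset of $H$. Then $a+a'$ belongs to $H$ and has a representation with two terms, so it is a sum of at most two of the $a_i$. The part of $A$ in any one coset can therefore be identified with a set $S\subseteq\{0,1\}^k$ of Hamming diameter at most 2. There are $2^{m-k}$ cosets, so it suffices to show that $|S|\le k+1$.

Split $S$ into its points of even and of odd weight. If one part is empty, all distances equal 2. Then $S$ is the vertex set of a regular simplex in $\mathbb{R}^k$, and $|S|\le k+1$. Otherwise every even point is adjacent to every odd point in the cube. If one part is a single point, the other has at most $k$ points. If both have at least two points, then both have exactly two, because two vertices of the cube have at most two common neighbors. In that case $|S|=4\le k+1$. □

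Lemma 4 is false for $k=2$, since $A$ may omit a single element. The corresponding bound for polytopes is nevertheless true. To prove it, we use the freedom in choosing the digits to move into the interior of the polytope.

**Lemma 5.** *If $P\subseteq\mathbb{R}^m$ is a lattice polytope with $|A(P)|>\frac342^m$, then $\mu(P)<2$.*

*Proof.* Write $A=A(P)$. By Proposition 2, the set $2P$ covers, so $P$ is full-dimensional. Fix $y\in\mathbb{R}^m$. We construct points $r_m,\dots,r_0\in2P$ with $r_i\equiv2^iy$, and we denote by $F_i$ the smallest face of $P$ containing $r_i/2$. The point $r_m$ exists because $2P$ covers.

Given $r_i$ with $i\ge1$, let $c$ be the parity class of $2^iy-r_i$. We have

$$|A\cap(A+c)|\ge2|A|-2^m>2^{m-1}.$$

Choose a lattice point $p\in P$ whose class lies in $A\cap(A+c)$. If $F_i\ne P$, then $F_i$ lies in a hyperplane and meets at most $2^{m-1}$ classes, so we can and do choose $p\notin F_i$. There is a lattice point $p'\in P$ such that $p+p'$ has class $c$. Put

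$$r_{i-1}=\tfrac12(r_i+p+p').$$

By (5), $r_{i-1}\equiv2^{i-1}y$. Moreover, $r_{i-1}/2$ is the convex combination of $r_i/2$, $p$ and $p'$ with weights $\frac12,\frac14,\frac14$. Hence $F_{i-1}$ contains both $F_i$ and $p$. The dimension of the face therefore increases at each step until the face is $P$. It follows that $F_0=P$, that is, $r_0\in\operatorname{int}(2P)$.

We have shown that $\operatorname{int}(2P)$ covers. Take $o\in\operatorname{int}P$. For $0<\gamma<2$, the open sets $2o+\gamma\operatorname{int}(P-o)+\mathbb{Z}^m$ increase with $\gamma$, and their union is $\mathbb{R}^m$. By compactness one of them contains $[0,1]^m$, so $\mu(P)<2$. □

The next lemma makes this strict inequality uniform in each dimension.

**Lemma 6.** *For every $m\ge 1$ there is $\varepsilon_m>0$ such that $\mu(P)\le2-\varepsilon_m$ for all lattice polytopes $P\subseteq\mathbb{R}^m$ with $|A(P)|>\frac342^m$.*

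*Proof.* We use induction on $m$, starting from $\varepsilon_1=1$. Let $m\ge2$ and $\lambda=\varepsilon_{m-1}/2$.

Suppose first that $\operatorname{vol}(\lambda P)>1$. By Blichfeldt's theorem, two distinct points of $\lambda P$ differ by an integral vector. By convexity, and after a unimodular transformation, $\lambda P$ contains a segment $I=[u,u+e_m]$. The projection of $P$ along $e_m$ meets more than three quarters of the parity classes of $\mathbb{Z}^{m-1}$, so its dilate by $2-2\lambda$ covers $\mathbb{R}^{m-1}$. Then $(2-2\lambda)P+I$ covers $\mathbb{R}^m$, and $\mu(P)\le2-\lambda$.

The remaining polytopes have volume at most $\lambda^{-m}$. Lagarias and Ziegler [19] proved that full-dimensional lattice polytopes of bounded volume fall into finitely many classes under affine unimodular transformations. Applying Lemma 5 to each relevant class completes the proof. □

**Theorem 7.** *Let $m\ge2$, let $P\subseteq\mathbb{R}^m$ be a full-dimensional lattice polytope, and let $k$ be a positive integer. Suppose either that $\mu(P)\ge k$, or that $k\ge3$ and $\mu(P)>k-1$. Then $k\le m$ and*

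$$|A(P)|\le(k+1)2^{m-k}.$$

*Proof.* The case $k=1$ is trivial, and the case $k=2$ is Lemma 5. Let $k\ge3$, so that $\mu(P)>k-1$.

Translate $P$ so that $0$ is a vertex. The points of $P\cap\mathbb{Z}^m$ generate a lattice $\Lambda$ of rank $m$. Let $\tau$ be a linear map with $\tau(\Lambda)=\mathbb{Z}^m$, and let $P'=\tau(P)$. Since $\Lambda\subseteq\mathbb{Z}^m$, we have $\mu(P')\ge\mu(P)$. Since $2\Lambda\subseteq2\mathbb{Z}^m$, we have $|A(P')|\ge|A(P)|$.

The set $A(P')$ contains $0$ and spans $\mathbb{F}_2^m$. By Proposition 2, some class is not a sum of $k-1$ of its elements. The result follows from Lemma 4. □

A lattice polytope is *empty* if its vertices are its only lattice points. Our extremal examples come from the family

$$P_{j,r}=\{x\in[0,1]^m:x_1+\dots+x_j\le r\},$$

where $1\le r\le j\le m$ are integers. The constraint matrix is totally unimodular, so $P_{j,r}$ is an empty lattice polytope with $2^{m-j}\sum_{i=0}^r\binom ji$ vertices. For $0<\varepsilon<1$, a nonnegative point congruent to $(1-\varepsilon,\dots,1-\varepsilon)$ has all its coordinates at least $1-\varepsilon$. Letting $\varepsilon\to0$ gives

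$$\mu(P_{j,r})\ge j/r. \tag{6}$$

**Corollary 8.** *Let $m\ge2$ and $k\in\{1,\dots,m\}$. The largest number of vertices of a full-dimensional empty lattice polytope in $\mathbb{R}^m$ with covering radius at least $k$ is $(k+1)2^{m-k}$.*

*Proof.* Two vertices in the same parity class would have an integral midpoint, so the number of vertices is $|A(P)|$. Theorem 7 gives the upper bound, and $P_{k,1}$ attains it. □

For $k=1$ this is the bound of Doignon, Bell and Scarf. The corollary applies in particular when $kP$ is lattice-free, since lattice-free bodies have covering radius at least 1.

### 3.2 Maximal lattice-free sets

A full-dimensional lattice-free polytope is maximal if and only if each facet has a lattice point in its relative interior [21, 7]. The following standard lemma lets us apply Theorem 7 to its integer hull.

**Lemma 9.** *Let $B\subseteq\mathbb{R}^m$ be a maximal lattice-free polytope, and let $v_1,\dots,v_t$ be lattice points in the relative interiors of $t$ distinct facets. These points are the vertices of an empty lattice polytope, and they lie in distinct parity classes. In particular $|A(B_I)|\ge t$, and $B_I$ is full-dimensional if $t>2^{m-1}$.*

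*Proof.* Each $v_i$ lies on only one facet. A convex combination of the $v_i$ with at least two positive weights is therefore interior to $B$, and is not a lattice point. This gives the first claim and, applied to midpoints, the second. The last claim holds because a hyperplane meets at most $2^{m-1}$ classes. □

In the plane we always have $t>2^{m-1}$. In higher dimensions the integer hull can be flat, and then the covering radius has no bound at all.

**Example 10.** Let $m\ge3$ and $N\ge m$. Define $B\subseteq\mathbb{R}^m$ by the $2^{m-1}$ inequalities

$$\sum_{i=1}^{m-1}\sigma_i\left(x_i-\tfrac12\right)+N\sigma_1\cdots\sigma_{m-1}\,x_m\le\frac{m-1}2,\qquad\sigma\in\{-1,1\}^{m-1}.$$

Averaging over the vectors $\sigma$ with a given product shows that $|x_m|\le(m-1)/(2N)<1$ on $B$. It follows that $B$ is bounded. An interior lattice point would satisfy $x_m=0$ and $\sum_{i<m}|x_i-\frac12|<(m-1)/2$, which is impossible.

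Each point of $\{0,1\}^{m-1}\times\{0\}$ is tight for exactly one inequality, and each inequality arises in this way. Thus $B$ is a maximal lattice-free polytope with $2^{m-1}$ facets. A set that covers has width at least 1 along $e_m$, so $\mu(B)\ge N/(m-1)$. This is unbounded as $N$ grows. □

## 4 Extremal sets

The polytopes $P_{j,r}$ are not maximal lattice-free. In this section we show that maximal lattice-free polytopes come arbitrarily close to the ones we need. The idea is to tilt each facet slightly about a vertex of its own.

**Lemma 11.** *Let $P=\{x:b_i^Tx\le\beta_i,\ i=1,\dots,n\}$, with all $b_i\ne0$, be a full-dimensional empty lattice polytope with $t$ vertices. Suppose that there are distinct vertices $v_1,\dots,v_n$ with $b_i^Tv_i=\beta_i$. Then, for every $\delta>0$, there is a maximal lattice-free polytope $B$ with exactly $t$ facets such that $B_I=P$ and $\mu(B)\ge\mu(P)/(1+\delta)$.*

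*Proof.* Take $o\in\operatorname{int}P$ and let $Q=o+(1+\delta)(P-o)$. Decreasing $\delta$ if necessary, we may assume that $Q$ and $P$ have the same lattice points. Call the remaining vertices $v_{n+1},\dots,v_t$, and put $b_i=0$ for $i>n$. For each $i\le t$, choose $c_i$ so that $v_i$ is the only maximizer of $c_i^Tx$ over $P$. For $\varepsilon>0$, define

$$B=\{x:(b_i+\varepsilon c_i)^T(x-v_i)\le0,\ i=1,\dots,t\}.$$

Each vertex $v_i$ satisfies the $i$-th inequality with equality and all the others strictly. In particular, $P\subseteq B$.

Every point $x$ on the boundary of $Q$ satisfies $b_i^T(x-v_i)=\delta(\beta_i-b_i^To)>0$ for some $i\le n$. Since $Q$ is bounded, we can choose $\varepsilon$ so small that no such point lies in $B$. As $B$ is convex and contains $o$, we then have $B\subseteq Q$.

The lattice points of $B$ are therefore $v_1,\dots,v_t$, one in the relative interior of each of its $t$ facets. So $B$ is maximal lattice-free, and $\mu(B)\ge\mu(Q)=\mu(P)/(1+\delta)$. □

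**Proposition 12.** *Lemma 11 applies to $P_{j,1}$ for $1\le j\le m$, and to $P_{m,r}$ for $2\le r<m$.*

*Proof.* The polytope $P_{j,1}$ is the product of a simplex and a cube, so each vertex lies on exactly $m$ facets. Each facet has at least $m$ vertices. Counting incidences, any $s$ facets together contain at least $s$ vertices, and Hall's theorem gives the required assignment.

For $P_{m,r}$, assign $e_i$ to the inequality $x_i\le1$, and assign $0$ to $x_1\ge0$. For $2\le i\le m$, assign $e_{i+1}+e_{i+2}$ to $x_i\ge0$, with indices taken modulo $m$. Finally, assign $e_2+\dots+e_{r+1}$ to $x_1+\dots+x_m\le r$. These vertices are distinct, and each is tight for its inequality. □

We can now prove the main result.

**Theorem 13.** *Let $m\ge2$ and $m+1\le t\le2^m$.*

*(i) If $t\le\frac342^m$, then $M(m,t)$ is the largest integer $k\le m$ with $(k+1)2^{m-k}\ge t$.*

*(ii) If $\frac342^m<t<2^m$, then $\frac m{m-1}\le M(m,t)<2$.*

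*(iii) $M(m,2^m)=1$.*

*(iv) If the condition on the integer hull is removed from the definition of $M(m,t)$, the supremum is unchanged for $t>2^{m-1}$ and becomes infinite for $t\le2^{m-1}$.*

*Proof.* Let $B$ be one of the polytopes in the definition of $M(m,t)$. Then $\mu(B)\le\mu(B_I)$, and $|A(B_I)|\ge t$ by Lemma 9.

(i) Since $t\le3\cdot2^{m-2}$, we have $k\ge2$. If $\mu(B_I)>k$, then Theorem 7, applied with $k+1\ge3$, gives $k+1\le m$ and $t\le(k+2)2^{m-k-1}$. This contradicts the choice of $k$, so $M(m,t)\le k$. Conversely, $P_{k,1}$ has at least $t$ vertices, so (6), Lemma 11 and Proposition 12 give $M(m,t)\ge k$.

(ii) Lemma 6 gives $M(m,t)\le2-\varepsilon_m$. In this range $m\ge3$, and the lower bound follows as in (i) from $P_{m,m-1}$, which has $2^m-1$ vertices.

(iii) Proposition 1 gives the upper bound. The lower bound follows from the cube $P_{1,1}$.

(iv) This is Lemma 9 together with Example 10. Note that $m+1\le t\le2^{m-1}$ forces $m\ge3$. □

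For $m=2$, the sets that Lemma 11 builds from $P_{2,1}$ are triangles of type 3. The constant 2 in [14, Lemma 16] is thus best possible.

## 5 Sets with many facets

Only the range $\frac342^m<t<2^m$ is left undetermined by Theorem 13. We settle it for three rows in Subsection 5.1, and we study it for large $m$ in Subsection 5.2.

### 5.1 Three dimensions

We use Howe's theorem (see Scarf [23]), which states that the vertices of an empty lattice polytope in $\mathbb{R}^3$ lie on two consecutive lattice planes.

**Theorem 14.** $M(3,7)=\frac32$.

*Proof.* The lower bound is Theorem 13(ii). For the upper bound, let $B\subseteq\mathbb{R}^3$ be a maximal lattice-free polytope with at least seven facets. By Lemma 9, it contains an empty lattice polytope $P$ with seven vertices, in seven distinct classes.

A plane meets at most four classes. By Howe's theorem, we may therefore assume that four vertices have $x_3=0$ and three have $x_3=1$. Every empty lattice quadrilateral is unimodularly equivalent to the unit square, so we may also assume that the lower vertices are the corners of $[0,1]^2\times\{0\}$.

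Two of the three upper vertices differ in parity in both of their first two coordinates. Let $h\in P$ be their midpoint. The four points $h+(\pm\frac12,\pm\frac12,0)$ are integral, and they represent all four classes with odd third coordinate. One of them, $q$, is in the class that $P$ misses. Write $q=h+\frac12(u-u')$, where $u$ and $u'$ are opposite corners of the square.

The set $K=P+\frac12(P-u')$ contains both $P$ and $q$, so it covers by Proposition 1. Since $K$ is a translate of $\frac32P$, we conclude that $\mu(B)\le\mu(P)\le\frac32$. □

### 5.2 High dimensions

When few classes are missing, the halving step succeeds for most points. The next lemma converts this into a bound for all points.

**Lemma 15.** *Let $P\subseteq\mathbb{R}^m$ be a lattice polytope with $|A(P)|\ge(1-\eta)2^m$, where $0\le\eta<\frac12$. If a positive integer $n$ and a number $0<\lambda\le1$ satisfy $(1+\lambda^m)(1-\eta)^n>1$, then*

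$$\mu(P)\le(1+2^{-n})(1+\lambda).$$

*Proof.* For a compact set $S$, let $\nu(S)$ be the measure of its image in the torus $\mathbb{R}^m/\mathbb{Z}^m$. Let $S^\circ$ be the set of $x\in S$ such that $x-z\notin S$ for every lexicographically positive $z\in\mathbb{Z}^m$. This set is measurable and contains exactly one point above each point of the image. Hence $\nu(S)=\operatorname{vol}(S^\circ)$.

Let $X$ consist of one lattice point of $P$ from each class of $A(P)$. The points $\frac12(x+p)$, with $x\in S^\circ$ and $p\in X$, are pairwise incongruent. Indeed, $x+p-x'-p'\in2\mathbb{Z}^m$ forces $x=x'$, and then $p=p'$. Therefore

$$\nu\left(\tfrac12(S+P)\right)\ge|X|\,2^{-m}\nu(S)\ge(1-\eta)\nu(S).$$

By Proposition 2, $\nu(2P)=1$. Applying the last inequality $n$ times, we find that $K=(1+2^{-n})P$ satisfies

$$\nu(K)\ge(1-\eta)^n. \tag{7}$$

Next, $\lambda K^\circ\subseteq(\lambda K)^\circ$. To see this, suppose that $x\in K$ and $\lambda x-z\in\lambda K$. Then $x-z/\lambda\in K$, so $x-z\in K$ by convexity. It follows that $\nu(\lambda K)\ge\lambda^m\nu(K)$, and by (7) and the hypothesis, $\nu(K)+\nu(\lambda K)>1$.

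For every $y$, the images of $K$ and $y-\lambda K$ in the torus must then intersect. Thus $(1+\lambda)K$ covers. □

**Theorem 16.** *Let $2^{m-1}<t_m\le2^m$ be integers, and put $\eta_m=1-t_m/2^m$. Then*

$$\limsup_{m\to\infty}M(m,t_m)\le1+\limsup_{m\to\infty}\eta_m^{1/m}.$$

*Moreover, $M(m,t_m)\to2$ if and only if $\eta_m^{1/m}\to1$.*

*Proof.* Let $\theta=\limsup\eta_m^{1/m}$. We always have $M(m,t_m)\le2$, so for the inequality we may assume $\theta<1$. Fix $n$ and $\lambda\in(\theta,1)$. Then $\eta_m/\lambda^m\to0$, so for large $m$

$$(1+\lambda^m)(1-\eta_m)^n\ge(1+\lambda^m)(1-n\eta_m)>1.$$

Lemmas 9 and 15 give $M(m,t_m)\le(1+2^{-n})(1+\lambda)$ for these $m$. Taking the upper limit, and then letting $n\to\infty$ and $\lambda\to\theta$, proves the inequality. The same argument applies along any subsequence, which proves the "only if" part.

Now suppose that $\eta_m^{1/m}\to1$. Fix $0<\varepsilon<\frac12$ and let $r=\lceil(\frac12+\varepsilon)m\rceil$. By Hoeffding's inequality, the fraction of the vertices of the cube that lie outside $P_{m,r}$ is at most $e^{-2\varepsilon^2m}$. For large $m$ this is at most $\eta_m$, and $2\le r<m$. Then (6), Lemma 11 and Proposition 12 give $M(m,t_m)\ge m/r$. This ratio tends to $2/(1+2\varepsilon)$, and $\varepsilon$ was arbitrary. □

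Inequality (7) also describes typical coefficients. If $B$ has at least $(1-\eta)2^m$ facets, with $\eta<\frac12$, then a uniformly random ray in $[0,1)^m$ receives a coefficient above $1+2^{-n}$ with probability at most $n\eta$.

## 6 Conclusion

We have related the largest trivial lifting coefficient of a maximal lattice-free polytope to its number of facets. The two planar bounds of [14] persist, with the same constants, in every dimension: $2^m$ facets give the bound 1, and more than $2^{m-1}$ facets give the bound 2. With fewer facets the coefficients are unbounded in general, and formula (4) gives their exact supremum when the integer hull is full-dimensional.

The exact value of $M(m,t)$ remains open for $m\ge4$ and $\frac342^m<t<2^m$. A natural first question is whether $M(m,2^m-1)=m/(m-1)$. This holds for $m=2$ and $m=3$. For large $m$, our results only place the value between $m/(m-1)$ and $\frac32+o(1)$.
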